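# Beyond the Mixing Ratio: Minimax Learning from Real and Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic data is usually added to a small real dataset at a tuned ratio. We determine how much any method can gain when the synthetic distribution is within Wasserstein distance $\varepsilon$ of the real one. For losses of smoothness $\gamma\ge1$ on data of intrinsic dimension $d>2\gamma$, $N$ real samples give excess risk $N^{-\gamma/d}$, and unlimited synthetic samples give $\varepsilon$. In the worst case, no ratio improves on the smaller of these by more than a constant factor. We prove that the minimax risk is instead $\varepsilon(N\varepsilon^2)^{-(\gamma-1)/(d-2)}$ for $N^{-1/2}\le\varepsilon\le N^{-1/d}$, which can be nearly the product of the two errors. It is attained by ordinary risk minimization on one calibrated distribution, built without knowing $\varepsilon$, $d$, $\gamma$ or the task. The same method is nearly optimal around every individual data distribution. We also obtain the optimal number of synthetic samples, the exact rates for least squares, and the minimax risk under domain shift.

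## 1 INTRODUCTION

When real data is expensive and a generator is available, a learner has two imperfect sources. The real sample is unbiased but small. The synthetic sample can be large, but it has the wrong distribution. The standard compromise is to minimize a mixed loss
$$(1-\lambda)\,P_N\ell_h+\lambda\,Q_M\ell_h, \tag{1}$$
where $P_N$ and $Q_M$ average over $N$ real and $M$ synthetic points (Jain et al., 2024; Dohmatob et al., 2025).

Shidani et al. (2026) treat the second term as a regularizer. For Lipschitz hypotheses they bound the test error in terms of the Wasserstein distance between the two distributions, and they find that their bound is U-shaped in $\lambda$. An upper bound for one estimator leaves open how much the synthetic data is worth. Known minimax rates under a single measure of discrepancy typically equal the better of the two one-source rates (Hanneke and Kpotufe, 2019; Zhou, 2026). Faster joint rates have come from additional structure, which we review in Appendix G. This leads to our question:

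> *Can real and synthetic data together be far more accurate than either alone, if we know only that their distributions are close?*

They can, once the losses are smoother than Lipschitz. The two sources make their errors at different scales. Sampling noise is small at coarse scales and grows quickly as the scale shrinks, while the effect of a Wasserstein perturbation grows more slowly. An optimal learner takes coarse structure from the real data and fine structure from the synthetic data. A single ratio cannot do this.

For example, suppose the sources are equally good, so that $\varepsilon=N^{-\gamma/d}$. Every ratio then has worst-case excess risk at least of order $\varepsilon$. With enough synthetic samples, the minimax risk has order
$$\varepsilon^{\,1+\frac{(\gamma-1)(d-2\gamma)}{\gamma(d-2)}},$$
and the exponent approaches $2$ when $1\ll\gamma\ll d$.

**Contribution.**

- We construct one training distribution that serves all smooth tasks at once. Its error bound is optimal around every data distribution, up to a factor $\log N$ and a term of order $N^{-1/2}$ (Theorems 3.1 and 3.2).
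- We determine the minimax risk up to constants, for all $N$, $M$ and $\varepsilon$, for Hölder classes under the absolute and squared losses. This gives the optimal synthetic sample size (Theorem 3.3 and Corollary 3.4).
- We show that (1) is polynomially suboptimal even when an oracle chooses $\lambda$ after seeing the data (Theorem 4.1). We then extend the rates to domain shift (Theorem 5.1).

## 2 MOTIVATION: ONE RATIO PER SCALE

Data points, comprising covariate and label, lie in a known compact set $\mathcal Z\subset[-1,1]^D$. We observe independent i.i.d. samples of sizes $N,M\ge1$ from the real distribution $P$ and the synthetic distribution $Q$. We write $\mu f=\int f\,d\mu$, and $W_q$ for the Wasserstein $q$-distance.

A *task* is a family of losses $\{\ell_h:h\in\mathcal H\}$. A learner outputs a possibly random element of $\mathcal H$, whose excess risk is
$$\mathcal E_P(h)=P\ell_h-\inf_{h'\in\mathcal H}P\ell_{h'}.$$

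For $\gamma\ge1$ put $m=\lceil\gamma\rceil-1$. Let $\mathcal F_\gamma$ be the set of $f:\mathbb R^D\to\mathbb R$ such that, in operator norm,
$$\|\nabla^if\|\le1\quad(0\le i\le m),\qquad \|\nabla^mf(z)-\nabla^mf(z')\|\le|z-z'|^{\gamma-m}.$$

**Assumption 2.1 (Smoothness).** The task is *$\gamma$-smooth*: $\ell_h\in\mathcal F_\gamma$ for every $h\in\mathcal H$.

Up to normalization, Lipschitz hypotheses with a smooth loss give $\gamma=1$, and hypotheses with Lipschitz gradients give $\gamma=2$. We assume neither convexity nor a well-specified model.

Let $G_jf(z)=\mathbb Ef(z+2^{-j}\xi)$ for $j\ge0$, with $\xi$ standard Gaussian, and let
$$T_j(\mu,\nu)=\sup_{|u|\le1}(\mu-\nu)G_ju .$$
This is the $L^1$ distance between $\mu$ and $\nu$ after noise of size $2^{-j}$ is added to both. Since $G_ju$ is $2^j$-Lipschitz,
$$T_j(\mu,\nu)\le\min\{2,\ 2^jW_1(\mu,\nu)\}. \tag{2}$$

**Definition 2.1 (Spread).** Let
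$$\kappa_j(P,n)=\inf_{\mathcal C}\sum_{C\in\mathcal C}\min\Big\{P(C),\sqrt{P(C)/n}\Big\},$$
where $\mathcal C$ ranges over countable Borel partitions of $\mathcal Z$ into sets of diameter at most $2^{-j}$.

The spread controls the sampling error $T_j(P_N,P)$. For $d$-dimensional data it is at most of order $2^{jd/2}/\sqrt N$. When $d>2$, this grows faster in $j$ than the synthetic error $2^j\varepsilon$ in (2).

To use this, we split each loss into scales. Fix an integer $p\ge1$ and set
$$R_j=(I-G_j)^p,\qquad \Delta_0=I-R_0,\qquad \Delta_j=R_{j-1}-R_j\quad(j\ge1).$$
Consider the objective
$$\widehat L(h)=\sum_{j\ge0}\big[(1-\lambda_j)P_N+\lambda_jQ_M\big]\Delta_j\ell_h . \tag{3}$$
A constant sequence $\lambda_j=\lambda$ recovers (1).

The weights can be chosen from the data. Fix $\delta\in(0,1)$ and let $t_j(n)=\sqrt{2\log(12\cdot2^j/\delta)/n}$. With real points $z_i$ and independent random signs $\sigma_i$, define
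$$\widehat\rho_j=\mathbb E_\sigma\sup_{|u|\le1}\frac1N\sum_{i=1}^N\sigma_iG_ju(z_i),\qquad a_j=\min\{2,\ 2\widehat\rho_j+3t_j(N)\}.$$
Define $b_j$ in the same way from the synthetic sample. The deterministic counterpart of these thresholds is
$$s_j(P,n)=\min\{2,\ 4\kappa_j(P,n)+5t_j(n)\}.$$

**Theorem 2.1 (The Better Source at Every Scale).** *Set $\lambda_j=1$ if $T_j(P_N,Q_M)\le2a_j$, and $\lambda_j=0$ otherwise. With probability at least $1-\delta$ over the real sample, for every synthetic dataset, every $\gamma\in[1,p]$ and every $\gamma$-smooth task,*
$$\sup_h|\widehat L(h)-P\ell_h|\le 8^pD^{\gamma/2}\sum_{j\ge0}2^{-j\gamma}\min\{3s_j(P,N),\ T_j(Q_M,P)\}.$$

The proof is in Appendix C. The bound holds for all synthetic datasets simultaneously, so it also covers a generator trained on the real sample.

## 3 GENERALIZATION ERROR

### 3.1 The Wasserstein Distance as a Regularizer

The objective (3) has signed weights, so it is not the risk under a distribution. We now obtain the same gain with a probability measure, on which any risk minimizer can be run unchanged.

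**Definition 3.1 (Calibration).** Let $(\widehat P,\widehat Q)$ minimize $W_1(\mu,\nu)$ over probability measures $\mu,\nu$ on $\mathcal Z$, subject to
$$T_j(\mu,P_N)\le a_j\quad\text{and}\quad T_j(\nu,Q_M)\le b_j\qquad\text{for all }j\ge0.$$

This is a convex program. Its feasible set is weakly compact and contains $(P_N,Q_M)$, so a minimizer exists, and we fix a measurable choice. Its only inputs are $\mathcal Z$, $\delta$ and the two samples.

**Theorem 3.1 (Calibrated Generalization Bound).** *For any $P$ and $Q$, the following holds with probability at least $1-\delta$. For every $\gamma\ge1$ and every $\gamma$-smooth task, any minimizer $\widehat h$ of $\widehat P\ell_h$ satisfies*
$$\mathcal E_P(\widehat h)\le4\cdot8^{\lceil\gamma\rceil}D^{\gamma/2}\sum_{j\ge0}2^{-j\gamma}\min\big\{s_j(P,N),\ 2^jW_1(P,Q)+s_j(Q,M)\big\}.$$

This bound describes the difficulty of each individual distribution. It cannot be improved much even by a learner that knows the task and is given both distributions up to a bounded density ratio.

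**Theorem 3.2 (Optimality at Every Distribution).** *Fix any distribution $P_0$ on $\mathcal Z$, any $\gamma\ge1$ and any $\varepsilon>0$. Let $\mathcal U$ be the set of pairs with $\frac12P_0\le P,Q\le\frac32P_0$ and $W_1(P,Q)\le\varepsilon$. Put*
$$\Psi=\max_{j\ge0}\ 2^{-j\gamma}\min\big\{\kappa_j(P_0,N),\ 2^j\varepsilon+\kappa_j(P_0,M)\big\}.$$
*There are $c,C>0$, depending only on $D$ and $\gamma$, such that:*

*(a) For every pair in $\mathcal U$, the bound of Theorem 3.1 is at most $C\big(\Psi\log(2N)+\sqrt{\log(2/\delta)/N}\big)$.*

*(b) There is a $\gamma$-smooth task on which every learner has $\sup_{\mathcal U}\mathbb E\,\mathcal E_P(\widehat h)\ge c\Psi-N^{-1/2}$.*

See Appendices C and D for the proofs.

### 3.2 Exact Rates

**Assumption 3.1 (Intrinsic Dimension).** For every $j\ge0$, the supports of $P$ and $Q$ can each be covered by $K2^{jd}$ sets of diameter at most $2^{-j}$.

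From here on, $\lesssim$ and $\asymp$ hide constants that depend only on $d,D,\gamma,K$.

For the lower bounds we fix a standard problem. Let $\mathcal Z=[0,1]^d\times\{-1,1\}$, and let $\mathcal H$ be the ball $\mathcal F_\gamma$ of functions on $\mathbb R^d$. For any fixed $q\in[1,\infty]$, define
$$\mathfrak R(N,M,\varepsilon)=\inf_{\widehat h}\ \sup_{W_q(P,Q)\le\varepsilon}\mathbb E\,\mathcal E_P(\widehat h).$$
For $\gamma<d/2$, write
$$\Phi(N,\varepsilon)=\min\Big\{\varepsilon,\ \ \varepsilon(N\varepsilon^2)^{-\frac{\gamma-1}{d-2}},\ \ N^{-\gamma/d}\Big\}.$$

**Theorem 3.3 (Minimax Risk).** *Let $N,M\ge1$, $\varepsilon\in(0,1]$ and $\gamma\ge1$.*

*(a) For the absolute loss $|y-h(x)|$ and $\gamma<d/2$,*
$$\mathfrak R(N,M,\varepsilon)\asymp\Phi(N,\varepsilon)+(N+M)^{-\gamma/d}. \tag{4}$$

*(b) Let $\gamma<d/2$, and let $(P,Q)$ be any pair in $[-1,1]^D$ that satisfies Assumption 3.1 and $W_1(P,Q)\le\varepsilon$. With probability at least $1-\delta$, risk minimization on $\widehat P$ attains the rate (4) on all $\gamma$-smooth tasks, up to a factor $\sqrt{\log(2/\delta)}$.*

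*(c) For the squared loss and $\gamma\ne d/2$, let $\rho(n)=\max\{n^{-\gamma/d},n^{-2\gamma/(2\gamma+d)}\}$. Then*
$$\mathfrak R(N,M,\varepsilon)\asymp\min\Big\{\varepsilon,\ \ \varepsilon(N\varepsilon)^{-\frac{\gamma-1}{d+\gamma-1}},\ \ \rho(N),\ \ \Phi(N,\varepsilon)\Big\}+\rho(N+M),$$
*where $\Phi$ is omitted if $\gamma>d/2$.*

The proof is in Appendix E. At $\gamma=1$, both rates reduce to that of the better single source.

The second term in (c) comes from a different estimator. Synthetic data selects one candidate in each small ball of $\mathcal H$, and real data aggregates the candidates by exponential weights. Thus synthetic data serves as a prior, a use that Shidani et al. (2026) proposed for future study.

**Corollary 3.4 (Optimal Synthetic Sample Size).** *In (a), let $N^{-1/2}\le\varepsilon\le N^{-1/d}$. The best risk over all $M$ has order*
$$N^{-\gamma/d}\,\big(\varepsilon N^{1/d}\big)^{\frac{d-2\gamma}{d-2}}.$$
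*It is attained up to constants if and only if $N+M\gtrsim M^\star$, where*
$$\frac{M^\star}{N}=\big(\varepsilon N^{1/d}\big)^{-\frac{d(d-2\gamma)}{\gamma(d-2)}}.$$

Indeed, in this range the middle term of $\Phi$ is the smallest, and equating the two terms of (4) gives $M^\star=\Phi^{-d/\gamma}$.

## 4 NO SINGLE RATIO IS OPTIMAL

The endpoints of (1) give excess risk at most of order $N^{-\gamma/d}$ and $\varepsilon+M^{-\gamma/d}$ when $\gamma<d/2$. The next result limits what the values in between can add. Its proof is in Appendix F.

**Theorem 4.1 (Lower Bound for the Mixed Loss).** *Let $\gamma\ge1$, let $\varepsilon\in(0,1]$, and let $N$ exceed an absolute constant. There are a convex class $\mathcal H\subset\mathcal F_\gamma$ and a pair on $[0,1]^d\times\{-1,1\}$ with $W_\infty(P,Q)\le\varepsilon$ such that the following holds for the squared loss and every $M$. With probability at least $1/3$, for all $\lambda\in[0,1]$ simultaneously, every minimizer $\widehat h_\lambda$ of (1) satisfies*
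$$\mathcal E_P(\widehat h_\lambda)\gtrsim\min\{\varepsilon,\ N^{-\gamma/d}\}.$$
*The same holds with $Q$ in place of $Q_M$.*

The test error may well be U-shaped in $\lambda$, but in the worst case the bottom of the U gains only a constant factor. Take $d=10$, $\gamma=2$, $\varepsilon=N^{-0.2}$ and $M\ge M^\star$. On the instance above, every ratio has excess risk at least of order $N^{-0.2}$, while calibration achieves $N^{-0.275}$.

## 5 DOMAIN ADAPTATION

Now suppose the model is tested on a target $P^\star$ from which we have no samples. We assume $W_q(P,P^\star)\le\varepsilon_r$ and $W_q(Q,P^\star)\le\varepsilon_s$, with $\varepsilon_r,\varepsilon_s\in(0,1]$.

**Theorem 5.1 (Minimax Risk under Domain Shift).** *In the setting of Theorem 3.3(a), the minimax value of $\mathbb E\,\mathcal E_{P^\star}(\widehat h)$ has order*
$$(N+M)^{-\gamma/d}+\begin{cases}\varepsilon_r+\Phi(N,\varepsilon_s)&\text{if }\varepsilon_r\le\varepsilon_s,\\ \varepsilon_s+\Phi(M,\varepsilon_r)&\text{if }\varepsilon_s\le\varepsilon_r.\end{cases}$$
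*In the sense of Theorem 3.3(b), it is attained by training on $\widehat P$ in the first case and on $\widehat Q$ in the second.*

See Appendix F for the proof. Only the smaller distance is paid in full, and the learner needs to know only which source is closer.

## 6 INSIGHTS FOR PRACTITIONERS

**When a generator helps.** The rate (4) improves on real data alone exactly when $M\gg N$ and $\varepsilon\ll N^{-1/d}$. Here $N^{-1/d}$ is the worst-case Wasserstein error of the real sample itself. A generator can therefore be useful even if a model trained on it is much worse than one trained on the real data.

**How much real data is needed.** For $1<\gamma<d/2$ and enough synthetic data, order $\varepsilon^{-2}F^{(d-2)/(\gamma-1)}$ real samples reduce the error from $\varepsilon$ to $\varepsilon/F$. Without a generator, the same accuracy requires order $(F/\varepsilon)^{d/\gamma}$. For real data, the curse of dimensionality now applies only to the improvement factor $F$.

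**What to tune.** If the weights in (3) switch from $0$ to $1$ after scale $J$, then
$$\widehat L(h)=Q_M\ell_h+\sum_{i=1}^p(-1)^{i+1}\binom pi\,(P_N-Q_M)G_J^i\ell_h .$$
This is the synthetic loss, corrected by the difference between noised real and noised synthetic losses. The parameter that replaces the ratio is the noise level. In the range of Corollary 3.4, the choice $2^{-J}\asymp(N\varepsilon^2)^{-1/(d-2)}$ balances the two errors.

## 7 CONCLUSION

For smooth tasks, a Wasserstein guarantee alone lets real and synthetic data achieve polynomially smaller error than either source. We found the exact rates and a single calibrated distribution that attains the general one without tuning. A mixing ratio misses this gain because it trusts each source equally at every scale. Whether scale-dependent weights give similar gains in large neural networks is an empirical question that we leave open.

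# Appendices

## A LIMITATIONS

1. Theorem 3.2 leaves a logarithmic factor and an additive $N^{-1/2}$, and its lower-bound constant is exponentially small or worse in $D$. Theorem 3.3 excludes the critical case $\gamma=d/2$.
2. The rates concern learners with outputs in $\mathcal H$, under arbitrary distributions. Smaller classes, or well-specified models with regular designs, can have faster rates and a smaller gain from combining the sources.
3. We give no efficient solver for Definition 3.1 in high dimension, and we report no experiments.

## B LEMMATA

Write $\partial_vf=f(\cdot+v)-f$. For $f\in\mathcal F_\gamma$, writing $m$ of the differences as integrals of $\nabla^mf$ gives
$$\|\partial_{v_1}\cdots\partial_{v_{m+1}}f\|_\infty\le|v_1|\cdots|v_m|\,|v_{m+1}|^{\gamma-m}. \tag{5}$$
Each further difference at most doubles the bound.

**Lemma B.1 (Decomposition).** *Let $f\in\mathcal F_\gamma$ and $p\ge\gamma$. Then $f=\sum_j\Delta_jf$ uniformly, and $\Delta_jf=G_ju_j$ with $\|u_j\|_\infty\le8^pD^{\gamma/2}2^{-j\gamma}$. Hence, for any probability measures $\mu_0,\mu_1,\dots$,*
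$$\Big|\sum_j\mu_j\Delta_jf-Pf\Big|\le8^pD^{\gamma/2}\sum_j2^{-j\gamma}\,T_j(\mu_j,P). \tag{6}$$

*Proof.* For independent standard Gaussian vectors $\xi_i$, we have $R_jf=(-1)^p\,\mathbb E\,\partial_{2^{-j}\xi_1}\cdots\partial_{2^{-j}\xi_p}f$. By (5) and Jensen's inequality,
$$\|R_jf\|_\infty\le2^pD^{\gamma/2}2^{-j\gamma}.$$
Thus $\sum_{j\le J}\Delta_jf=f-R_Jf$ converges uniformly to $f$.

For $j\ge1$, write $G=G_j$. Then $G_{j-1}=G^4$, so
$$\Delta_j=\big[(I+G+G^2+G^3)^p-I\big]R_j .$$
The bracket is $G$ times a polynomial in $G$ whose coefficients are nonnegative and sum to $4^p-1$. Since $G$ contracts the supremum norm, $\|u_j\|_\infty\le4^p\|R_jf\|_\infty$. Likewise, $\Delta_0$ is $G_0$ times a polynomial whose absolute coefficients sum to $2^p-1$, so $\|u_0\|_\infty\le2^p$. Inequality (6) now follows from the definition of $T_j$. ∎

**Lemma B.2 (Sampling Error).** *We have $\mathbb E\,T_j(P_N,P)\le4\kappa_j(P,N)$. With probability at least $1-\delta/2$,*
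$$T_j(P_N,P)\le a_j\le s_j(P,N)\qquad\text{for all }j.$$
*The same holds for $Q_M$, with $b_j$ and $s_j(Q,M)$.*

*Proof.* Let $g_z$ be the density of $z+2^{-j}\xi$, so that $\widehat\rho_j=\mathbb E_\sigma\|N^{-1}\sum_i\sigma_ig_{z_i}\|_{L^1}$. Take a cell $C$ of diameter at most $2^{-j}$ and a point $z_C\in C$. For $z\in C$,
$$\int g_z^2/g_{z_C}=\exp(4^j|z-z_C|^2)\le e.$$
Jensen's inequality and then Cauchy–Schwarz against $g_{z_C}$ give
$$\mathbb E\Big\|\frac1N\sum_i\sigma_i1_C(z_i)g_{z_i}\Big\|_{L^1}\le\int\Big(\frac1N\int_Cg_z^2\,dP(z)\Big)^{1/2}\le\sqrt{\frac{eP(C)}N}.$$
The left side is also at most $P(C)$. Summing over a partition yields $\mathbb E\widehat\rho_j\le\sqrt e\,\kappa_j(P,N)$. By symmetrization,
$$\mathbb E\,T_j(P_N,P)\le2\,\mathbb E\widehat\rho_j\le4\kappa_j(P,N).$$

Changing one point changes $T_j(P_N,P)$ and $\widehat\rho_j$ by at most $2/N$. By McDiarmid's inequality, each one-sided deviation by $t_j(N)$ has probability at most $2^{-j}\delta/12$. So, outside an event of probability $\delta/2$, for all $j$,
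$$T_j(P_N,P)\le2\,\mathbb E\widehat\rho_j+t_j(N),\qquad|\widehat\rho_j-\mathbb E\widehat\rho_j|\le t_j(N).$$
Together with $T_j\le2$, these give both inequalities. ∎

The next lemma is a form of Assouad's method (Tsybakov, 2009).

**Lemma B.3.** *Let $\sigma$ be a uniform sign vector. Suppose we observe $n$ independent draws from $P_\sigma$, together with variables independent of $\sigma$ and of these draws. Suppose $\chi^2(P_\sigma\|P_{\sigma'})\le2\theta^2/n$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then $\mathbb E[\sigma_cU]\le\theta$ for every coordinate $c$ and every statistic with $|U|\le1$.*

*Proof.* Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality shows that flipping $\sigma_c$ changes the law of the data by at most $\theta$ in total variation. Given the other signs, $\mathbb E[\sigma_cU]$ is half the difference between two expectations of $U$, which is at most $\theta$. ∎

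We apply this lemma in two ways. In each, $\bar\varepsilon$ is the permitted Wasserstein distance between $P_\sigma$ and a base distribution $P_0$.

- **Case I.** Take $P=P_\sigma$ and $Q=P_0$, with $n=N$ and $\bar\varepsilon=\varepsilon$.
- **Case II.** Take $P=Q=P_\sigma$, with $n=N+M$ and $\bar\varepsilon=\infty$.

## C PROOFS OF THEOREMS 2.1 AND 3.1

*Proof of Theorem 2.1.* Work on the event of Lemma B.2 for the real sample, and let $\mu_j=(1-\lambda_j)P_N+\lambda_jQ_M$.

If $\lambda_j=1$, then $T_j(\mu_j,P)=T_j(Q_M,P)\le3a_j$. If $\lambda_j=0$, then $T_j(\mu_j,P)\le a_j$, while $T_j(Q_M,P)>2a_j-a_j=a_j$. In both cases,
$$T_j(\mu_j,P)\le\min\{3a_j,\ T_j(Q_M,P)\}.$$
Now apply (6). ∎

*Proof of Theorem 3.1.* With probability at least $1-\delta$, Lemma B.2 holds for both samples. Then $(P,Q)$ is feasible in Definition 3.1, so $W_1(\widehat P,\widehat Q)\le W_1(P,Q)$. Feasibility of both pairs also gives
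$$T_j(\widehat P,P)\le2a_j,\qquad T_j(\widehat Q,Q)\le2b_j. \tag{7}$$
By (2) and the triangle inequality through $\widehat Q$ and $Q$,
$$T_j(\widehat P,P)\le2\cdot2^jW_1(P,Q)+2b_j.$$
None of this depends on $\gamma$ or on the task. Apply (6) with $\mu_j=\widehat P$ and $p=\lceil\gamma\rceil$, and use $\mathcal E_P(\widehat h)\le2\sup_h|(\widehat P-P)\ell_h|$. ∎

## D PROOF OF THEOREM 3.2

Write $\kappa_j(n)=\kappa_j(P_0,n)$. This quantity is at most $1$ and is nonincreasing in $n$.

**Upper bound.** On $\mathcal U$, the spreads of $P$ and $Q$ are at most $\frac32\kappa_j(n)$. Hence the $j$th minimum in Theorem 3.1 is at most
$$6\min\{\kappa_j(N),\ 2^j\varepsilon+\kappa_j(M)\}+5t_j(N).$$
For $M\ge N$ this uses $t_j(M)\le t_j(N)$. For $M<N$ it holds because the displayed minimum equals $\kappa_j(N)$.

After weighting by $2^{-j\gamma}$, the minima with $j\le\log_2N$ contribute at most $\Psi$ each, and the others at most $2/N$ in total. Finally, $\sum_j2^{-j\gamma}t_j(N)\lesssim\sqrt{\log(2/\delta)/N}$.

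**Lower bound.** Let $j$ attain $\Psi$ and put $\eta=2^{-j}$. Since $\kappa_j(\max\{N,M\})\le\sqrt2\,\kappa_j(N+M)$,
$$\Psi\le\eta^\gamma\min\{\kappa_j(N),\varepsilon/\eta\}+\sqrt2\,\eta^\gamma\kappa_j(N+M).$$
It therefore suffices to prove, in each of Cases I and II, the lower bound
$$c\,\eta^\gamma\min\{\kappa_j(n),\bar\varepsilon/\eta\}-n^{-1/2}. \tag{8}$$

*Pairing the cells.* Take a grid of cubes of diameter $\eta$, and discard those with no $P_0$-mass. Give each cube the weight
$$w(C)=\min\{P_0(C),\sqrt{P_0(C)/n}\}.$$
The weights sum to at least $\kappa_j(n)$. Keep one residue class of the grid whose centres are at least $8\eta$ apart and whose total weight is $V\gtrsim\kappa_j(n)$. If $V\le n^{-1/2}$, then (8) is nonpositive for small $c$, so assume $V>n^{-1/2}$.

Order these cubes by decreasing mass. For each cube $C$ except the first, let its *partner* $C'$ be the earlier cube with the nearest centre. Group the cubes by the integer $i\ge0$ for which this distance lies in $[2^i\cdot8\eta,\ 2^{i+1}\cdot8\eta)$. The first cube has weight at most $n^{-1/2}$, so some group $i$ has weight at least $2^{-i-1}(V-n^{-1/2})$. Put $L=2^i\cdot8\eta$, and note that $L\le2\sqrt D+1$.

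Any two centres in this group are at least $L$ apart, because the earlier cube was a candidate partner for the later one. A greedy colouring with $21^D$ colours therefore gives a subfamily $\mathcal S$ whose centres are at least $10L$ apart and whose weight satisfies
$$V'\gtrsim2^{-i}(V-n^{-1/2}).$$
Each partner is within $2L$ of its cube, so the cubes in $\mathcal S$ and their partners are all distinct.

*The distributions.* Let $\beta=\min\{1/6,\ \bar\varepsilon/(3LV')\}$ and
$$P_\sigma=P_0+\beta\sum_{C\in\mathcal S}\sigma_C\,w(C)\big(P_0(\cdot\mid C)-P_0(\cdot\mid C')\big).$$
Since $w(C)\le P_0(C)\le P_0(C')$, we have $\frac12P_0\le P_\sigma\le\frac32P_0$. Mass $\beta V'$ moves a distance at most $3L$, so $W_1(P_\sigma,P_0)\le\bar\varepsilon$. Flipping $\sigma_C$ gives
$$\chi^2(P_\sigma\|P_{\sigma'})\le16\beta^2w(C)^2/P_0(C)\le1/(2n).$$
Thus Lemma B.3 applies with $\theta=1/2$.

*The task.* Let $\phi_C$ be a fixed smooth bump with values in $[0,1]$, rescaled by $L$. It equals $1$ on $C$ and vanishes beyond distance $L/2$ from the centre of $C$. It therefore vanishes on every partner and on every other cube of $\mathcal S$. For $\omega\in\{-1,1\}^{\mathcal S}$, let
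$$\ell_\omega=-c_0L^\gamma\sum_{C\in\mathcal S}\omega_C(\phi_C-P_0\phi_C).$$
The supports are disjoint and $L$ is bounded, so this task is $\gamma$-smooth for a small $c_0=c_0(D,\gamma)$. Its risks are
$$P_\sigma\ell_\omega=-c_0L^\gamma\beta\sum_C\omega_C\sigma_Cw(C).$$
By Lemma B.3, the excess risk of any learner, averaged over $\sigma$, is at least
$$\tfrac12c_0L^\gamma\beta V'\ \gtrsim\ \min\{L^\gamma V',\ \bar\varepsilon L^{\gamma-1}\}\ \gtrsim\ \eta^\gamma\min\{V-n^{-1/2},\ \bar\varepsilon/\eta\}.$$
The last step uses $\gamma\ge1$. This proves (8). ∎

## E PROOF OF THEOREM 3.3

On $[0,1]^d\times\{-1,1\}$, Assumption 3.1 always holds and $|y-h(x)|=1-yh(x)$. After a smooth cutoff in $y$ and division by a constant, both losses define $\gamma$-smooth tasks. Since $W_1\le W_q\le W_\infty$, it suffices to prove the upper bounds under $W_1$ and the lower bounds under $W_\infty$.

### E.1 Upper Bounds in (a) and (b)

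Let $v_j(n)=\min\{1,\sqrt{2^{jd}/n}\}$. Assumption 3.1 and Cauchy–Schwarz give, for both distributions,
$$\kappa_j(\cdot,n)\lesssim v_j(n),\qquad s_j(\cdot,n)\lesssim\sqrt{\log(2/\delta)}\,v_j(n).$$
Because $d>2\gamma$,
$$\sum_j2^{-j\gamma}v_j(n)\lesssim n^{-\gamma/d}. \tag{9}$$

For (a), minimize (3) with $p=\lceil\gamma\rceil$, taking $\lambda_j=1$ when $2^j\varepsilon+v_j(M)\le v_j(N)$ and $\lambda_j=0$ otherwise. By (2), (6) and Lemma B.2, the expected excess risk is at most a constant times
$$S=\sum_j2^{-j\gamma}\min\{v_j(N),\ 2^j\varepsilon+v_j(M)\}.$$
For (b), Theorem 3.1 gives the bound $S\sqrt{\log(2/\delta)}$, up to a constant. Now
$$S\le\sum_j2^{-j\gamma}\min\{v_j(N),2^j\varepsilon\}+\sum_j2^{-j\gamma}v_j(\max\{N,M\}).$$
By (9), the second sum is $\lesssim(N+M)^{-\gamma/d}$ and the first is $\lesssim N^{-\gamma/d}$.

If $\gamma>1$, the first sum is also $\lesssim\varepsilon$. With $k=2^j$, its terms are at most $\min\{k^{d/2-\gamma}N^{-1/2},\ \varepsilon k^{1-\gamma}\}$. These decay geometrically on both sides of $k=(N\varepsilon^2)^{1/(d-2)}$, so the sum is $\lesssim\varepsilon(N\varepsil^2)^{-(\gamma-1)/(d-2)}$. This proves both upper bounds for $\gamma>1$.

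If $\gamma=1$, the claimed rate has order $\min\{N^{-1/d},\ \varepsilon+M^{-1/d}\}$. By (6) and (9), risk minimization on one of the two samples attains it in expectation. For $\widehat P$, combine (6), (7) and (9) with the inequality $|(\widehat P-P)f|\le2\varepsilon+|(\widehat Q-Q)f|$, which holds for $f\in\mathcal F_1$ on the same event.

### E.2 Upper Bound in (c)

We use three published results.

- **Entropy.** For $s>0$, a Hölder ball of order $s$ on $[0,1]^d$ has supremum-norm metric entropy at most $C\zeta^{-d/s}$ at each radius $\zeta\le1$ (Kolmogorov and Tikhomirov, 1959).
- **Least squares.** Let labels and hypotheses take values in $[-1,1]$. Let the class be compact and convex, with supremum-norm entropy at most $C\zeta^{-r}$ for some $r\ne2$. For every distribution, least squares on $n$ samples has expected excess risk at most $C'\max\{n^{-1/r},n^{-2/(2+r)}\}$, where $C'$ depends only on $C$ and $r$ (Koltchinskii, 2011; Liang et al., 2015).
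- **Aggregation.** Given $B$ fixed predictors, with predictions and labels in $[-1,1]$, the progressive mixture rule outputs a convex combination of them. Its expected squared risk exceeds that of the best predictor by at most $8\log B/(n+1)$ (Audibert, 2007).

Least squares on the real sample achieves order $\rho(N)$, which settles the case $M\le N$. Assume $M>N$, so that $\rho(M)\lesssim\rho(N+M)$. Least squares on the synthetic sample achieves order $\varepsilon+\rho(M)$. If $\gamma<d/2$, the estimator of Section E.1 achieves order $\Phi+\rho(M)$. It remains to attain the second term of the minimum, and this is needed only when $\gamma>1$ and $N\varepsilon\ge1$.

Let $k=(N\varepsilon)^{1/(d+\gamma-1)}$ and $\zeta=k^{1-\gamma}$. Apply the entropy bound to $h$ and to its partial derivatives. This covers $\mathcal H$ by $B$ closed balls of radius $\zeta$ in the norm $\max\{\|h\|_\infty,\|\nabla h\|_\infty\}$ on the cube, with $\log B\lesssim k^d$.

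The intersection of each ball with $\mathcal H$ is compact and convex. In each intersection, choose a *leader* by least squares on the synthetic sample. Then aggregate the leaders on the real sample. The output lies in $\mathcal H$ by convexity.

Let $h^\star$ minimize the real risk, and let $g$ be the leader of a ball containing $h^\star$. The function
$$\ell_g-\ell_{h^\star}=(g-h^\star)(g+h^\star-2y)$$
is $14\zeta$-Lipschitz on $[0,1]^d\times[-1,1]$. Therefore
$$\mathbb E\,P(\ell_g-\ell_{h^\star})\le\mathbb E\,Q(\ell_g-\ell_{h^\star})+14\zeta\varepsilon\lesssim\rho(M)+\zeta\varepsilon.$$
Aggregation adds at most a constant times $k^d/N=\zeta\varepsilon=\varepsilon(N\varepsilon)^{-(\gamma-1)/(d+\gamma-1)}$, as required.

### E.3 Lower Bounds

The construction places the data on short segments and makes the label depend on the position within each segment. This dependence is cheap to erase by transport.

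Work in Case I or Case II. Fix an integer $k\ge1$ with $k^d\le n$. Let $p=\lceil\gamma\rceil$ and $\eta=1/((p+2)k)$.

*The distributions.* Divide the cube into $k^d$ cells of side $1/k$. In cell $c$, place sites $x_{c,i}=x_{c,0}+i\eta e_1$ for $0\le i\le p$, all at distance at least $\eta$ from the boundary of the cell. Let $0<\tau\le\eta/4$.

Under $P_0$, draw $(c,i)$ uniformly, $s$ uniformly from $[-\tau,\tau]$, and a fair sign $y$, all independently. Set $x=x_{c,i}+se_1$. For $\beta\le1/2$, define
$$\frac{dP_\sigma}{dP_0}=1+\beta\,\sigma_c\,w_i\,y\operatorname{sign}(s),\qquad w_i=(-1)^i\binom pi2^{-p}.$$

The law of $(c,i,y)$ is the same under $P_\sigma$ and $P_0$. Given this triple, the distribution function $F$ of $s$ under $P_\sigma$ is within $\beta/2$ of the uniform one. The map $s\mapsto-\tau+2\tau F(s)$ makes $s$ uniform and moves it by at most $\beta\tau$. Thus
$$W_\infty(P_\sigma,P_0)\le\beta\tau. \tag{10}$$
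Flipping one sign gives $\chi^2(P_\sigma\|P_{\sigma'})\le8\beta^2k^{-d}$.

*The correlation of any hypothesis with the label.* We have $P_\sigma[yh(x)]=\beta k^{-d}\sum_c\sigma_cJ_c(h)$, where
$$J_c(h)=\frac1{2\tau(p+1)}\int_0^\tau\sum_{i=0}^pw_i\big[h(x_{c,i}+se_1)-h(x_{c,i}-se_1)\big]\,ds.$$
The integrand equals $\pm2^{-p}\,\partial_{\eta e_1}^p\partial_{2se_1}h(x_{c,0}-se_1)$. By (5), its absolute value is at most $2^{-p}\cdot4s\,\eta^{\gamma-1}$. Hence, for every $h\in\mathcal H$,
$$|J_c(h)|\le\alpha:=\tau k^{1-\gamma}.$$

*A good hypothesis.* Let $\psi$ be a smooth function supported in the ball of radius $1/(2p+4)$ and equal to the first coordinate on the ball of half that radius. For a small $c_0=c_0(d,\gamma)\le1$, the function
$$h_\sigma(x)=c_0k^{-\gamma}\sum_c\sigma_c\,\psi\big(k(x-x_{c,0})\big)$$
belongs to $\mathcal H$. It equals $c_0\sigma_ck^{1-\gamma}s$ on the segment at $x_{c,0}$ and vanishes on the segments with $i\ge1$. So $|h_\sigma|\le\alpha$ on the support, and
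$$J_c(h_\sigma)=c_1\sigma_c\alpha,\qquad c_1=c_02^{-p-1}/(p+1).$$

*The gap.* Set $\beta=(c_1/8)\sqrt{k^d/n}$. Lemma B.3 applies with $\theta=c_1/4$ and $U=J_c(\widehat h)/\alpha$. For every learner,
$$\mathbb E\,P_\sigma[y\widehat h(x)]\le c_1\alpha\beta/4,\qquad\text{whereas}\qquad P_\sigma[yh_\sigma(x)]=c_1\alpha\beta.$$
The average excess absolute risk is therefore at least $\frac34c_1\alpha\beta$.

The squared risk of $h$ is $1+P_\sigma h^2-2P_\sigma[yh]$. The average excess squared risk is therefore at least $\frac32c_1\alpha\beta-\alpha^2$, which is at least $\frac12c_1\alpha\beta$ when $\alpha\le c_1\beta$.

For the absolute loss take $\tau=\min\{\eta/4,\bar\varepsilon/\beta\}$. For the squared loss take $\tau=\min\{\eta/4,\bar\varepsilon/\beta,c_1\beta k^{\gamma-1}\}$. By (10), both choices are admissible. Define
$$A_1(k)=k^{d/2-\gamma}n^{-1/2},\qquad A_2(k)=k^d/n,\qquad A_3(k)=\bar\varepsilon k^{1-\gamma}.$$
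We have proved
$$\mathfrak R\gtrsim\min\{A_1,A_3\}\ \ \text{(absolute loss)},\qquad\mathfrak R\gtrsim\min\{A_1,A_2,A_3\}\ \ \text{(squared loss)}.$$
Rounding $k$ down costs only a constant, so these bounds hold for every real $k\in[1,n^{1/d}]$.

*Optimizing $k$.* Let $k_{\max}=n^{1/d}$ if $\gamma<d/2$, and $k_{\max}=n^{1/(2\gamma+d)}$ if $\gamma>d/2$. In Case II, the choice $k=k_{\max}$ gives $(N+M)^{-\gamma/d}$ in (a) and $\rho(N+M)$ in (c).

For Case I, suppose $A$ is an increasing power of $k$, or a minimum of such powers. The maximum of $\min\{A,A_3\}$ over $[1,k_{\max}]$ is then the smallest of $A_3(1)=\varepsilon$, $A(k_{\max})$, and the values at which those powers cross $A_3$. The crossing values are
$$\varepsilon(N\varepsilon^2)^{-\frac{\gamma-1}{d-2}}\quad\text{for }A_1\text{ when }\gamma<d/2,\qquad\varepsilon(N\varepsilon)^{-\frac{\gamma-1}{d+\gamma-1}}\quad\text{for }A_2.$$

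For (a), take $A=A_1$, which gives $\Phi$. For (c) with $\gamma<d/2$, take $A=\min\{A_1,A_2\}$. For (c) with $\gamma>d/2$, we have $A_2\le A_1$ on $[1,k_{\max}]$, so take $A=A_2$. In both cases of (c), $A(k_{\max})=\rho(N)$, and we obtain the stated minimum.

The larger of the bounds from Cases I and II is at least half their sum. ∎

## F PROOFS OF THEOREMS 4.1 AND 5.1

### F.1 Proof of Theorem 4.1

The instance has a coarse part that defeats large $\lambda$ and a fine part that defeats small $\lambda$.

*The class.* Take $N$ grid points $x_1,\dots,x_N$ in $[0,1/4]^d$, with separation of order $N^{-1/d}$. Around them place smooth bumps $\phi_i$ with disjoint supports of radius at most $1/8$ and with $\phi_i(x_i)=\alpha:=c_0N^{-\gamma/d}$.

Let $x_0=(3/4,\dots,3/4)$. Let $\phi_0$ be smooth, supported within distance $1/4$ of $x_0$, and equal to $c_0\langle x-x_0,e_1\rangle$ within distance $1/8$. For small $c_0\le1/2$, the convex class
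$$\mathcal H=\Big\{\sum_{i=0}^N\omega_i\phi_i:\ \omega\in[-1,1]^{N+1}\Big\}$$
lies in $\mathcal F_\gamma$.

*The distributions.* Both $P$ and $Q$ give mass $1/(2N)$ to each $x_i$ with $i\ge1$, where the label has mean $1/2$. On the remaining half of the mass, $y$ is a fair sign and
$$x=x_0+\tfrac{\varepsilon}{32}\,y\,e_1\ \text{ under }P,\qquad x=x_0-\tfrac\varepsilon8\,y\,e_1\ \text{ under }Q.$$
Hence $W_\infty(P,Q)\le\varepsilon$.

*The cost of a wrong sign.* Under any measure $\mu$, the squared loss separates over coordinates. Coordinate $i$ contributes $\omega_i^2\,\mu\phi_i^2-2\omega_i\,\mu[y\phi_i]$. So every minimizer has $\omega_i\le0$ whenever $\mu[y\phi_i]<0$.

Under $P$, a choice $\omega_i\le0$ makes this contribution nonnegative. Comparison with $\omega_i=1$ shows that it adds at least $\alpha/(4N)$ to the excess risk if $i\ge1$, and at least $c_0\varepsilon/64$ if $i=0$.

Let $\mu_\lambda=(1-\lambda)P_N+\lambda Q_M$. With probability at least $1/2$, at least half of the synthetic points lie in the part near $x_0$. Condition on such a synthetic sample. The measure $Q$ itself has the same property.

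*Large ratios.* For every $\lambda\ge1/2$,
$$\mu_\lambda[y\phi_0]\le c_0\varepsilon\Big(\frac{1-\lambda}{32}-\frac\lambda{16}\Big)<0.$$
The excess risk is then at least $c_0\varepsilon/64$.

*Small ratios.* At least $N/2$ of the points $x_1,\dots,x_N$ have $Q_M$-mass below $1/N$. Call such a point *bad* if it appears exactly once in the real sample, with label $-1$. Each of them is bad with probability
$$\tfrac18\big(1-\tfrac1{2N}\big)^{N-1}\ge\tfrac1{16}.$$
One real sample affects the number of bad points by at most $2$. By McDiarmid's inequality, for large $N$ there are at least $N/64$ bad points with probability at least $2/3$.

At a bad point, $\mu_\lambda[y\phi_i]<0$ for every $\lambda\le1/2$. The excess risk is then at least $\alpha/256$.

Both conclusions hold together with probability at least $1/3$. ∎

### F.2 Proof of Theorem 5.1

The problem and Definition 3.1 are symmetric in the two sources, so assume $\varepsilon_r\le\varepsilon_s$.

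The losses are uniformly Lipschitz, so $\mathcal E_{P^\star}(h)\le\mathcal E_P(h)+C\varepsilon_r$. Also $W_1(P,Q)\le2\varepsilon_s$ and $\Phi(N,2\varepsilon_s)\le2\Phi(N,\varepsilon_s)$. The argument of Section E.1 is valid for all $\varepsilon>0$, and it gives both upper bounds.

For the lower bound, taking $P^\star=P$ gives the rate (4) with $\varepsilon=\varepsilon_s$. Next, let $P=Q$ be the law of $(x_0,y)$, with $y$ a fair sign. Let the target be the law of $(x_0\pm\varepsilon_rye_1/8,\,y)$, with the sign $\pm$ drawn uniformly once. The samples are independent of this sign, so every learner has average target risk $1$. One of $\pm\phi_0$ has target risk $1-c_0\varepsilon_r/8$. This gives the term $\varepsilon_r$. ∎

## G EXPANDED RELATED WORK

**Synthetic Data and Optimal Mixing.** Shidani et al. (2026) is the closest work and the source of our question. It gives upper bounds for the mixed loss in terms of the Wasserstein distance and the intrinsic dimension. Jain et al. (2024) derive scaling laws for optimally weighted risk minimization, and Dohmatob et al. (2025) show that a fixed synthetic fraction can leave an error floor. Odunlami et al. (2026) show that Wasserstein closeness does not ensure transfer for unrestricted classes. Our results bound all learners from below and identify the gain that weighting misses.

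**Domain Adaptation and Transfer Learning.** Hanneke and Kpotufe (2019) and Zhou (2026) obtain rates equal to that of the better source. Hanneke and Kpotufe (2024) obtain faster rates from a strong modulus of transfer, and show that this modulus gives no improvement for convex problems. Theorem 3.3 does not conflict with this. A modulus compares excess risks within the class, whereas a Wasserstein bound also says that losses differing by a small Lipschitz function are compared accurately. Rates faster than either source are also known for linear regression with different covariance spectra (Wu et al., 2026) and for regression functions related by a known link (Xiang et al., 2026). To our knowledge, neither the rates of Theorem 3.3 nor the characterization in Theorem 3.2 has appeared before.

**Estimation in Smooth Metrics.** The one-sample rate $N^{-\gamma/d}$ is classical; see Kloeckner (2020). The middle term of $\Phi$ formally matches the density-estimation exponent $(s+\gamma)/(2s+d)$ of Liang (2021) and Uppal et al. (2019) at the negative smoothness $s=-1$. Our distributions need not have densities. Multiscale sums like the spread appear in Weed and Bach (2019) and in the instance-optimal bounds of Feldman et al. (2024), whose bounded-ratio neighbourhoods we also use.

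**Sources of the Techniques.** The Cauchy–Schwarz step in Lemma B.2 follows the analysis of smoothed empirical measures by Goldfeld et al. (2020). The rule in Theorem 2.1 is a form of levelwise thresholding (Kerkyacharian et al., 1996). Minimizing a regularizer over a multiscale confidence region goes back to Nemirovski (2000). The estimator in Section E.2 adapts the aggregation of leaders of Rakhlin et al. (2017), with leaders chosen on synthetic data and cells measured in the Lipschitz norm. The corrected objective in Section 6 resembles prediction-powered inference (Angelopoulos et al., 2023), but needs no pairing of real and synthetic points. Using different data sources at different noise levels has been proposed for training diffusion models by Daras et al. (2025).
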